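\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lag}[1]{\langle #1\rangle}

\begin{document}

\title{\textsc{A Short Proof of Consistency for Polynomial Cointegration under Long Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Avarucci and Marinucci showed that a polynomial cointegrating relationship between stationary long memory series is estimated consistently by lag window regression at frequency zero. We give a short, self-contained proof of their theorem, with two necessary corrections to its statement. The cumulants, diagrams and case distinctions of the original argument are replaced by one identity, which reduces the problem to the case of independent series. The bandwidth condition becomes weaker and no longer depends on the degrees of the polynomials.

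\medskip\noindent
\textbf{Keywords and phrases}: Fractional cointegration, Hermite polynomials, Lag window estimates, Decoupling.
\end{abstract}

\section{Introduction}

The notion of fractional cointegration goes back to Engle and Granger (1987). When the series are stationary, correlation between regressor and residual makes least squares inconsistent, and the remedy is to regress near frequency zero. For linear relationships, Robinson (1994) proved the consistency of narrow-band least squares. Marinucci (2000) treated a lag window version, based on $n$ observations and lags up to $M$, with $M^2=o(n)$.

Avarucci and Marinucci (2006), henceforth AM, extended the latter result to the model
\[
y_t=g(x_t)+e_t ,
\]
where $g$ is a polynomial, $x_t$ is Gaussian with long memory, and $e_t$ is a polynomial in a second Gaussian series, possibly correlated with the first. Their Theorem 1 gives the rate at which each Hermite coefficient of $g$ is estimated, and the probability limit of the normalized error. It requires $M^{3\vee(\eta-2)}=o(n)$, where $\eta$ is the larger of the degree of $g$ and the Hermite rank of $e_t$. Nearly all the work lies in a variance bound. AM estimate the covariance between the sample covariances at every pair of lags, expand the fourth-order cumulants by the diagram formula, and distinguish three cases, the last of which involves seven types of diagram. We know of no other proof.

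Our proof rests on two observations. First, the lags can be treated one at a time. At each lag the sampling error is small compared with the power of the lag that bounds the true covariance, so the triangle inequality suffices to add up the errors. Second, the bound at one lag is immediate when the two Gaussian series are independent, because the second moment factorizes. The general case reduces to this one if we take an independent copy of the pair, add it in one coordinate and subtract it in the other. The argument is the same for all degrees, and it needs only $M^2=o(n)$, as in the linear case.

The tools are classical. Our identity is a form of the product formula for Wiener chaos (It\^o (1951); see Janson (1997)). The use of independent copies with Jensen's inequality is the standard device of decoupling; see Kwapie\'n (1987) and Arcones and Gin\'e (1993). In a closely related problem, Clausel, Roueff, Taqqu and Tudor (2014) applied the product formula to sums of squared wavelet coefficients of a Hermite polynomial of a long memory process. The final step, from weighted covariances to the estimator, follows AM. What we add is the lag-by-lag bound of Lemma 1 and its use in place of the cumulant analysis.

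Section 2 derives the facts we need about Hermite polynomials. Section 3 states and proves the theorem, and explains the two corrections, which concern the regularity of the kernel and some entries of the limit. Section 4 comments on larger bandwidths, and the Appendix contains the mean square bounds. We write $\|\cdot\|$ for the $L^2$ norm of a random variable, $\gamma_{xz}(\tau)=\E x_tz_{t+\tau}$, and $\lag{\tau}=|\tau|\vee1$. Constants $C$ may change from line to line, but they do not depend on $n$, $M$ or the lags. We shall use the elementary bound
\begin{equation}\label{sum}
\sum_{|h|\le N}\lag{h}^{-\mu}\le CN^{1-\mu},\qquad 0\le\mu<1,\quad N\ge1 .
\end{equation}

\section{Nonlinear transformations of Gaussian processes}

For a centered Gaussian variable $U$, put $\cE(U)=\exp(U-\frac12\E U^2)$. The Hermite polynomials of $U$ are defined by
\[
\cE(uU)=\sum_{p\ge0}\frac{u^p}{p!}H_p(U),\qquad u\in\mathbb{R},
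\]
so that $H_0(U)=1$, $H_1(U)=U$, $H_2(U)=U^2-\E U^2$, and so on. They are always taken relative to the variance of their argument. If $(U,V)$ is centered Gaussian, its moment generating function gives
\begin{equation}\label{mgf}
\E[\cE(uU)\cE(vV)]=\exp(uv\,\E UV).
\end{equation}
Gaussian variables have all exponential moments, so we may differentiate under the expectation and compare coefficients of $u^pv^q$. This yields
\begin{equation}\label{orth}
\E[H_p(U)H_q(V)]=\delta_p^q\,p!\,(\E UV)^p ,
\end{equation}
where $\delta_p^q$ is the Kronecker symbol.

Now let $\{x_t,z_t\}$ be a centered stationary Gaussian process, where $z=x$ is allowed. Let $\{\bar x_t,\bar z_t\}$ be an independent copy of it, and set
\[
X_t=x_t+\bar x_t,\qquad Z_t=z_t-\bar z_t .
\]
For all $\tau$ we have $\E X_tZ_{t+\tau}=\gamma_{xz}(\tau)-\gamma_{xz}(\tau)=0$. Hence the jointly Gaussian processes $\{X_t\}$ and $\{Z_t\}$ are \emph{independent}. Their autocovariances are $2\gamma_{xx}$ and $2\gamma_{zz}$. We write $\bar\E$ for expectation over the copy, that is, conditional expectation given the process $\{x_t,z_t\}$.

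\medskip\noindent
\emph{Decoupled Product Formula:} For all integers $a,b\ge0$,
\begin{equation}\label{prod}
H_a(x_t)H_b(z_{t+\tau})=\sum_{r=0}^{a\wedge b}r!\binom ar\binom br\gamma_{xz}(\tau)^r\,
\bar\E\big[H_{a-r}(X_t)H_{b-r}(Z_{t+\tau})\big].
\end{equation}

\noindent\textbf{Proof} We have $\cE(uX_t)=\cE(ux_t)\cE(u\bar x_t)$ and $\cE(vZ_s)=\cE(vz_s)\cE(-v\bar z_s)$. Applying (\ref{mgf}) to the copy, we obtain
\[
\cE(ux_t)\cE(vz_{t+\tau})=e^{uv\gamma_{xz}(\tau)}\,\bar\E\big[\cE(uX_t)\cE(vZ_{t+\tau})\big].
\]
Now compare the coefficients of $u^av^b$. \hfill$\square$

\section{Nonlinear cointegration}

The model is that of AM.

\medskip\noindent
\textsc{Assumption A}

1) For some $k_0,\tilde k_0\ge1$ with $\beta_{k_0}\ne0$ and $\xi_{\tilde k_0}\neq0$,
\[
y_t=\sum_{a=k_0}^{K}\beta_aH_a(x_t)+e_t,\qquad
e_t=\sum_{b=\tilde k_0}^{\tilde K}\xi_bH_b(\varepsilon_t).
\]
Coefficients outside these ranges are taken to be zero.

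2) The process $\{x_t,\varepsilon_t\}$ is centered, stationary and Gaussian. For some $0\le d_x,d_\varepsilon<\frac12$, as $|\tau|\to\infty$,
\begin{gather*}
|\tau|^{1-2d_x}\gamma_{xx}(\tau)\to G_{xx},\qquad
|\tau|^{1-2d_\varepsilon}\gamma_{\varepsilon\varepsilon}(\tau)\to G_{\varepsilon\varepsilon},\\
|\tau|^{1-d_x-d_\varepsilon}\gamma_{x\varepsilon}(\tau)\to G_{x\varepsilon},
\end{gather*}
where the limits are finite and $G_{xx},G_{\varepsilon\varepsilon}>0$.

3) $K(2d_x-1)>\max\{-1,\ \tilde k_0(2d_\varepsilon-1)\}$.

\medskip
The memory parameters of $H_a(x_t)$ and of $e_t$ are
\[
d_a=\tfrac12-a\big(\tfrac12-d_x\big),\qquad
d_e=\big\{\tfrac12-\tilde k_0\big(\tfrac12-d_\varepsilon\big)\big\}\vee0 .
\]
In these terms, A3 says that $0\le d_e<d_a<\frac12$ for $a=1,\dots,K$.

\medskip\noindent
\textsc{Assumption B}: The kernel $k(\cdot)$ is symmetric and nonnegative, vanishes outside $[-1,1]$, and has integral one. It is bounded and almost everywhere continuous.

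\medskip\noindent
\textsc{Assumption C}: The integer $M=M(n)$ satisfies $1/M+M^2/n\to0$ as $n\to\infty$.

\medskip
Assumption C is implied by the bandwidth condition of AM, which is always at least as strong as $M^3=o(n)$. Assumption B is discussed in Remark 1.

We let an index $a\in\{1,\dots,K\}$ stand for the series $H_a(x_t)$. If $w_t$ is one of these series, or $e_t$, or $y_t$, we set $\gamma_{aw}(\tau)=\E[H_a(x_t)w_{t+\tau}]$ and
\[
c_{aw}(\tau)=\frac1n\sum_{t:\ 1\le t,\,t+\tau\le n}H_a(x_t)w_{t+\tau},\qquad
S_{aw}=\sum_{|\tau|\le M}k\Big(\frac\tau M\Big)c_{aw}(\tau).
\]
Thus $S_{aw}/2\pi$ is the lag window estimate of the cross spectrum at frequency zero. Let $S_{HH}$ be the $K\times K$ matrix $(S_{ab})$, and let $S_{Hw}=(S_{1w},\dots,S_{Kw})'$. The Weighted Covariance Estimator of $\beta=(\beta_1,\dots,\beta_K)'$ is
\[
\hat\beta_M=S_{HH}^{-1}S_{Hy}=\beta+S_{HH}^{-1}S_{He}.
\]
We shall see that $S_{HH}$ is invertible with probability tending to one.

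From now on $a\in\{1,\dots,K\}$ and $w\in\{1,\dots,K,e\}$. By A3,
\[
\theta_{aw}:=1-d_a-d_w\in(0,1).
\]
The only probabilistic estimate we need is the following, in which the kernel plays no part.

\medskip\noindent
\textbf{Lemma 1} If Assumptions A and C hold, then as $n\to\infty$
\[
\max_{|\tau|\le M}\ \lag{\tau}^{\theta_{aw}}\,\|c_{aw}(\tau)-\gamma_{aw}(\tau)\|\to0 .
\]
\textbf{Proof} This is proved in the Appendix.

\medskip
Next we identify the constants in the limit. By (\ref{orth}),
\[
\gamma_{ab}(\tau)=\delta_a^b\,a!\,\gamma_{xx}(\tau)^a,\qquad
\gamma_{ae}(\tau)=a!\,\xi_a\,\gamma_{x\varepsilon}(\tau)^a .
\]
We have $a(1-2d_x)=\theta_{aa}$. If $\xi_a\ne0$, then $a\ge\tilde k_0$, and so
\[
a(1-d_x-d_\varepsilon)-\theta_{ae}=a\big(\tfrac12-d_\varepsilon\big)-\big(\tfrac12-d_e\big)\ge0 ,
\]
with equality exactly when $a=\tilde k_0$ and $\tilde k_0(1-2d_\varepsilon)\le1$. Hence A2 gives $|\tau|^{\theta_{aw}}\gamma_{aw}(\tau)\to G_{aw}$ as $|\tau|\to\infty$, where
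\[
G_{ab}=\delta_a^b\,a!\,G_{xx}^a,\qquad
G_{ae}=\begin{cases}
a!\,\xi_aG_{x\varepsilon}^a&\text{if }a=\tilde k_0\text{ and }\tilde k_0(1-2d_\varepsilon)\le1,\\
0&\text{otherwise.}
\end{cases}
\]
Define
\begin{equation}\label{B}
B_{aw}=G_{aw}\int_{-1}^1k(v)|v|^{-\theta_{aw}}\,dv ,
\end{equation}
and put $\mathcal B_{HH}=\mathrm{diag}\{B_{11},\dots,B_{KK}\}$ and $\mathcal B_{He}=(B_{1e},\dots,B_{Ke})'$. Each $B_{aa}$ is positive, so $\mathcal B_{HH}$ is invertible.

\medskip\noindent
\textbf{Theorem 1} If Assumptions A--C hold, then as $n\to\infty$
\[
\mathrm{diag}\{M^{d_1-d_e},\dots,M^{d_K-d_e}\}\,(\hat\beta_M-\beta)=\mathcal B_{HH}^{-1}\mathcal B_{He}+o_p(1).
\]
In particular, $\hat\beta_M$ is consistent.

\medskip\noindent
\textbf{Proof} Write $\theta=\theta_{aw}$. For any sequence $\phi$ such that $|\tau|^\theta\phi(\tau)\to G$ as $|\tau|\to\infty$, we have
\begin{equation}\label{riemann}
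M^{\theta-1}\sum_{|\tau|\le M}k\Big(\frac\tau M\Big)\phi(\tau)\to G\int_{-1}^1k(v)|v|^{-\theta}\,dv .
\end{equation}
Indeed, the positive lags contribute
\[
\int_0^1k\Big(\frac{\lceil Mv\rceil}{M}\Big)M^\theta\phi(\lceil Mv\rceil)\,dv .
\]
The integrand is dominated by $Cv^{-\theta}$ and tends to $Gk(v)v^{-\theta}$ almost everywhere. The negative lags are treated in the same way, and lag zero contributes $O(M^{\theta-1})$.

By the triangle inequality, Lemma 1, and (\ref{riemann}) with $\phi(\tau)=\lag{\tau}^{-\theta}$,
\begin{equation}\label{error}
\Big\|\sum_{|\tau|\le M}k\Big(\frac\tau M\Big)\{c_{aw}(\tau)-\gamma_{aw}(\tau)\}\Big\|
\le o(1)\sum_{|\tau|\le M}k\Big(\frac\tau M\Big)\lag{\tau}^{-\theta}=o(M^{1-\theta}).
\end{equation}
Together with (\ref{riemann}) for $\phi=\gamma_{aw}$, this shows that $M^{-d_a-d_w}S_{aw}\to B_{aw}$ in mean square. With $\mathcal M=\mathrm{diag}\{M^{-d_1},\dots,M^{-d_K}\}$, we therefore have
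\[
\mathcal MS_{HH}\mathcal M\overset{p}{\to}\mathcal B_{HH},\qquad
M^{-d_e}\mathcal MS_{He}\overset{p}{\to}\mathcal B_{He}.
\]
So $S_{HH}$ is invertible with probability tending to one, and
\[
M^{-d_e}\mathcal M^{-1}(\hat\beta_M-\beta)=(\mathcal MS_{HH}\mathcal M)^{-1}M^{-d_e}\mathcal MS_{He}
\overset{p}{\to}\mathcal B_{HH}^{-1}\mathcal B_{He}.
\]
\hfill$\square$

\medskip
Apart from the weaker bandwidth condition, Theorem 1 differs from the statement printed in AM in two respects. That statement fails without either change, as the next two remarks show.

\medskip\noindent
\textbf{Remark 1} In place of boundedness and almost everywhere continuity, AM ask only that $k$ be measurable. This cannot suffice, because the estimator uses $k$ only at rational points. Let $k=\frac12$ on $[-1,1]$, except that $k=0$ at the nonzero rationals, and take $K=1$. Then $\hat\beta_M$ is the least squares estimator, and by Lemma 1
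\[
\hat\beta_M-\beta=c_{1e}(0)/c_{11}(0)\overset{p}{\to}\E x_te_t/\E x_t^2 ,
\]
which need not vanish. We used the regularity of $k$ only to justify (\ref{riemann}), the convergence of Riemann sums with which the proof in AM also begins. Our proof thus covers every kernel admitted by AM, bounded or not, for which (\ref{riemann}) holds with finite integrals.

\medskip\noindent
\textbf{Remark 2} The matrix $\mathcal B_{HH}$ is the same as in AM. For $B_{ae}$ they give
\[
a!\,\xi_aG_{x\varepsilon}^a\int_{-1}^1k(v)|v|^{a(d_x+d_\varepsilon-1)}\,dv\qquad\text{for all }a\le\tilde K .
\]
This agrees with (\ref{B}) when $\xi_aG_{x\varepsilon}=0$, and also when $a=\tilde k_0$ and $\tilde k_0(1-2d_\varepsilon)\le1$. In the remaining cases $\gamma_{ae}(\tau)$ decays faster than $|\tau|^{-\theta_{ae}}$, and the correct value is zero. For example, take $K=\tilde K=2$, $\tilde k_0=1$, $d_x=0.45$, $d_\varepsilon=0.3$ and $\xi_2G_{x\varepsilon}\neq0$. The weighted sum of the $\gamma_{2e}(\tau)$ is then of order $M^{0.5}$, while it is divided by $M^{d_2+d_e}=M^{0.7}$.

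The formula of AM presupposes the same limit $G_{x\varepsilon}$ at $+\infty$ and at $-\infty$, and we have stated A2 accordingly. If the two limits are $G_+$ and $G_-$, our proof applies with $(G_+^a+G_-^a)/2$ in place of $G_{x\varepsilon}^a$.

\section{Comments and conclusions}

The proof of Lemma 1 uses only upper bounds on the three covariance functions, together with $\theta_{aw}<1$. Each power of the cross covariance in (\ref{prod}) gains in decay over the lag what it costs in decay over time. For this reason the degrees of the polynomials drop out of the bandwidth condition, and short memory residuals need no separate treatment.

The square in Assumption C is the price of treating the lags one at a time. If we sum over the lags before taking second moments, the same identity allows almost any bandwidth of smaller order than $n$. The following complement is not needed for Theorem 1; it is proved at the end of the Appendix.

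\medskip\noindent
\textbf{Proposition 1} Under Assumptions A and B, the conclusion of Theorem 1 holds whenever $1/M+(M\log n)/n\to0$. If $d_e>0$, it is enough that $1/M+M/n\to0$.

\medskip
We have not considered limit distributions, nor averages of the periodogram over Fourier frequencies. For the latter, a consistency statement for Hermite transforms of random fields is conjectured by Caponera, Marinucci and Vidotto (2025). The corresponding lag weights are not confined to $|\tau|\le M$, so our results do not cover that case.

\section*{Appendix}

\textbf{Proof of Lemma 1} By linearity, we may replace $w_t$ by a single Hermite polynomial $H_b(z_t)$. Here either $w=b$ and $z=x$, or else $w=e$, $z=\varepsilon$ and $b\ge\tilde k_0$. Let $c(\tau)$ be the resulting sample covariance. By (\ref{orth}), the true covariance is $\gamma(\tau)=\delta_a^b\,a!\,\gamma_{xz}(\tau)^a$. Put
\[
\alpha=\tfrac12-d_x,\qquad \kappa=\big(\tfrac12-d_w\big)/b,\qquad \theta=\theta_{aw}=a\alpha+b\kappa<1 .
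\]
In both cases $0<\kappa\le\frac12-d_z$. Hence A2 gives, for all integers $h$,
\begin{equation}\label{cov}
|\gamma_{xx}(h)|\le C\lag{h}^{-2\alpha},\quad
|\gamma_{zz}(h)|\le C\lag{h}^{-2\kappa},\quad
|\gamma_{xz}(h)|\le C\lag{h}^{-\alpha-\kappa}.
\end{equation}
Let $|\tau|\le M<n$. Summing (\ref{prod}) over the $t$ with $1\le t,\,t+\tau\le n$, we obtain
\begin{equation}\label{expand}
c(\tau)=\sum_{r=0}^{a\wedge b}r!\binom ar\binom br\gamma_{xz}(\tau)^r\,\bar\E Y_r(\tau),
\end{equation}
where
\[
Y_r(\tau)=\frac1n\sum_tH_{a-r}(X_t)H_{b-r}(Z_{t+\tau}).
\]

If $a=b$, the term with $r=a$ equals $(1-|\tau|/n)\gamma(\tau)$, which differs from $\gamma(\tau)$ by at most $C\lag{\tau}^{-\theta}M/n$. If $a\ne b$, there is no term with $r=a=b$, and $\gamma(\tau)=0$.

For every other term, the number
\[
\mu=(a-r)\alpha+(b-r)\kappa=\theta-r(\alpha+\kappa)
\]
lies in $(0,1)$. Since $\{X_t\}$ and $\{Z_t\}$ are independent, (\ref{orth}), (\ref{cov}) and (\ref{sum}) give
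\begin{align*}
\|Y_r(\tau)\|^2&=\frac{(a-r)!\,(b-r)!}{n^2}\sum_{s,t}\{2\gamma_{xx}(t-s)\}^{a-r}\{2\gamma_{zz}(t-s)\}^{b-r}\\
&\le\frac Cn\sum_{|h|\le n}\lag{h}^{-2\mu}\le\frac Cn\sum_{|h|\le n}\lag{h}^{-\mu}\le Cn^{-\mu}.
\end{align*}
By Jensen's inequality $\|\bar\E Y_r(\tau)\|\le\|Y_r(\tau)\|$, and by (\ref{cov}) $|\gamma_{xz}(\tau)|^r\le C\lag{\tau}^{\mu-\theta}$. So this term of (\ref{expand}) has norm at most
\[
C\lag{\tau}^{\mu-\theta}n^{-\mu/2}\le C\lag{\tau}^{-\theta}\,(M^2/n)^{\mu/2}.
\]
There are finitely many terms and $M^2/n\to0$, so the lemma follows. \hfill$\square$

\bigskip\noindent
\textbf{Proof of Proposition 1} The upper bound on $M$ entered the proof of Theorem 1 only through (\ref{error}). It therefore suffices to show that the left side of (\ref{error}) is still $o(M^{1-\theta})$. We use (\ref{expand}) again. The error from the term with $r=a=b$ sums to $O(M^{1-\theta}M/n)$. For any other term put
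\[
\lambda=r(\alpha+\kappa),\qquad p=2(a-r)\alpha,\qquad q=2(b-r)\kappa .
\]
Then $2\lambda+p+q=2\theta$ and $0<p\vee q\le1$, and $p\vee q=1$ is possible only if $d_e=0$. By Jensen's inequality, independence, (\ref{orth}) and (\ref{cov}),
\begin{multline}\label{four}
\Big\|\sum_{|\tau|\le M}k\Big(\frac\tau M\Big)\gamma_{xz}(\tau)^r\,\bar\E Y_r(\tau)\Big\|^2\\
\le\frac C{n^2}\sum\lag{t-s}^{-\lambda}\lag{t'-s'}^{-\lambda}\lag{s-s'}^{-p}\lag{t-t'}^{-q},
\end{multline}
where the sum is over $1\le s,t,s',t'\le n$ with $|t-s|\le M$ and $|t'-s'|\le M$.

This sum is symmetric in $p$ and $q$, so we may assume $q\le p$. Then $p>0$ and $\lambda+q\le\theta<1$. We have
\[
\lag{t'-s'}^{-\lambda}\lag{t-t'}^{-q}\le\lag{t'-s'}^{-\lambda-q}+\lag{t-t'}^{-\lambda-q},
\]
and by monotonicity (\ref{sum}) holds for a sum over any $2N+1$ consecutive integers. Hence the sum over $t'$ is at most $CM^{1-\lambda-q}$. The sum over $t$ then contributes a factor $CM^{1-\lambda}$. The sum over $s,s'$ contributes $Cn^{2-p}$ if $p<1$, and $Cn\log n$ if $p=1$. Thus (\ref{four}) is at most $CM^{2-2\theta}(M/n)^p$, with an extra factor $\log n$ when $p=1$. Under the stated conditions this is $o(M^{2-2\theta})$. \hfill$\square$

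\end{document}
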